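# A Nearly Exact Bayes' Theorem for Upper Probabilities Far from Concavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasserman and Kadane (1990) bound the upper posterior probability of an event by a ratio of Choquet integrals, and Caprio, Sale, Hüllermeier and Lee (2023) extend the bound to ambiguous likelihoods. The bound is attained for all events and all likelihood bands exactly when the upper prior is concave. We show that this characterization has no dimension-free approximate version. For every $\varepsilon>0$ and all large $n$, we construct an upper prior on $n$ points for which the bound is always correct to within $O_\varepsilon(1/n)$, and whose distance from every concave upper probability is at least $1/2-\varepsilon$. The constant $1/2$ is optimal, and the error cannot be made $o(1/n^2)$. We also show that concavity reappears in large samples, and deduce a lower bound on posterior imprecision.

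## 1 Introduction

Bayes' rule turns a prior and a likelihood into a posterior. An agent who cannot commit to a single prior, or to a single likelihood, may work with a set of each and report the largest posterior probability that an event can receive (Walley, 1991). In general, every such report requires solving an optimization problem.

Wasserman and Kadane (1990) replace this problem by a formula, which gives an upper bound in terms of the upper prior probability. Caprio et al. (2023) extend the formula to sets of likelihoods and propose it as a computational shortcut in control and machine learning. Both papers obtain equality when the upper prior is concave. Wasserman and Kadane also prove the converse, so the hypothesis cannot be weakened if exact equality is required for every likelihood.

But what if the agent tolerates a small error? One might expect the formula to be nearly exact only for nearly concave priors. Little would then be lost by replacing the prior with a concave outer approximation, such as those of Montes, Miranda and Vicig (2018). Our main result, Theorem 1, shows that this expectation fails by the largest possible margin. There are priors for which the error of the formula tends to zero, while every concave outer approximation assigns upper probability close to one to an event whose upper probability is close to zero.

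The closest earlier work concerns the stability of inequalities for set functions. Kalton and Roberts (1983) prove that a nearly additive set function is close to an additive one, with a constant independent of the size $n$ of the space. Chierichetti, Dasgupta and Kumar (2020) show that a function violating the concavity inequality by at most $\delta$ is within $O(n^2\delta)$ of a function satisfying it, and can be $\Omega(\sqrt n\,\delta)$ away. The latter example is not monotone and has exponentially large range. They also give a monotone example which, rescaled to $[0,1]$, has violations $O(1/\log n)$ and stays at constant distance from concavity. It vanishes on singletons, so it is not an upper probability. In any case, small violations do not make the formula accurate, as Example 1 shows. We need an upper probability, at the extremal distance, with accuracy that holds uniformly over all likelihoods.

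Our construction borrows four ideas. Constraining unions of nearly disjoint sets comes from the matroids of Balcan and Harvey (2018). The parity hash is a standard sketch for Hamming distance (Huang et al., 2006). The comparison of maximal with maximum feasible sets is the rank quotient of Korte and Hausmann (1978). The final averaging of increments is in the spirit of Immorlica, Mahdian and Mirrokni (2008).

Section 2.1 fixes the notation, and Section 2.2 states the results. Section 3 concludes, and Section 4 contains the proofs.

## 2 Bayes' Theorem without Concavity

### 2.1 Preliminaries

Except in Theorem 4, the parameter space $\Theta$ is finite with $n$ elements, and every subset is an event. A nonempty set $\mathcal P$ of probability measures has upper probability $\overline P(A)=\sup_{P\in\mathcal P}P(A)$ and lower probability $\underline P(A)=1-\overline P(A^c)$. The *core* $\mathcal P^{\rm co}$ consists of all probability measures dominated by $\overline P$. We call $\overline P$ *concave* if
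$$\overline P(A\cup B)+\overline P(A\cap B)\le \overline P(A)+\overline P(B)\quad\text{for all }A,B.$$
We write $P(g)=\int g\,dP$, and $U_I$ for the uniform distribution on $I$.

A *likelihood band* consists of all measurable $L$ with $\underline L\le L\le\overline L$, for given bounded measurable functions $0<\underline L\le\overline L$. A precise likelihood is the case $\underline L=\overline L$. The upper posterior is
$$\overline P_y(A)=\sup\left\{\frac{P(L\mathbb 1_A)}{P(L)}:\ P\in\mathcal P^{\rm co},\ \underline L\le L\le\overline L\right\}.$$
Put
$$u(A)=\int_0^\infty\overline P(A\cap\{\overline L>s\})\,ds,\qquad \ell(A)=\int_0^\infty\underline P(A^c\cap\{\underline L>s\})\,ds .$$
Theorem 1 of Caprio et al. (2023) gives
$$\overline P_y(A)\le\overline B_y(A):=\frac{u(A)}{u(A)+\ell(A)}.\tag{1}$$
The denominator is positive in all cases considered below. The other bound in that theorem lies between the two sides of (1), so our accuracy guarantees apply to it too.

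**Remark 1.** Bands arise when the sampling distribution can be chosen separately for each parameter value. For other likelihood sets, (1) can be strict even with a precise prior. If the likelihoods are the constant functions with values in $[1/4,1/2]$, the posterior is $P(A)$ and the bound is $2P(A)/(1+P(A))$. Working with bands isolates the role of the prior.

We compare two quantities:
$$\operatorname{err}(\overline P)=\sup_{A,\underline L,\overline L}\big[\overline B_y(A)-\overline P_y(A)\big],\qquad \operatorname{dist}(\overline P)=\inf_{\overline Q}\ \sup_A|\overline P(A)-\overline Q(A)|,$$
where $\overline Q$ ranges over concave upper probabilities. On a finite space, the characterization of Wasserman and Kadane says that one vanishes if and only if the other does. It is easy to see that a small distance does not imply a small error.

**Example 1** (Small distance, maximal error). On four points, let $\mathcal P$ consist of $P_a=(a,a,\frac12-a,\frac12-a)$ for $0\le a\le\eta$, where $0<\eta<1/2$. Comparison with $P_0$ gives $\operatorname{dist}(\overline P)\le2\eta$. Every $P$ in the core gives probability $1/2$ to both $\{1,3\}$ and $\{2,3\}$, so $P(\{1\})=P(\{2\})$.

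Take $L=(b,1,b^2,b^2)$ and $A=\{1\}$. Then $\overline P_y(A)\le b$, while $u(A)=b\eta$ and $\ell(A)\le P_0(L\mathbb 1_{A^c})=b^2$. Letting $b\to0$ gives $\operatorname{err}(\overline P)=1$.

### 2.2 A nearly exact Bayes' theorem far from concavity

Our main result concerns the opposite implication.

**Theorem 1** (Near equality far from concavity). *For every integer $k\ge2$ there is a constant $C_k$ such that, for all sufficiently large $n$, some upper probability $\overline P$ on $n$ points satisfies*
$$\operatorname{err}(\overline P)\le\frac{C_k}{n}\qquad\text{and}\qquad\operatorname{dist}(\overline P)\ge\frac12-\frac2k .$$
*More precisely, for every concave upper probability $\overline Q$ there are events $H,M$ with*
$$\overline P(H)\le\frac2k,\qquad \overline P(M)\ge1-\frac1k,\qquad \overline Q(M)\le\overline Q(H)+\frac1k.\tag{2}$$
*The set $\mathcal P$ consists of mixtures $\frac1kU_\Theta+(1-\frac1k)U_I$, for certain sets $I$ of a common size.*

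The error bound places no restriction on the range of the likelihood. It therefore holds for the joint likelihood of a sample of any size. For these priors, passing to a concave model before updating is far worse than using (1) directly.

**Corollary 1.1.** *Let $\overline P$ be as in Theorem 1, and let $\overline Q\ge\overline P$ be concave. There is an event $H$ such that, for every band with $\max\overline L\le\Lambda\min\underline L$,*
$$\overline P_y(H)\le 2\Lambda/k\qquad\text{and}\qquad\overline Q_y(H)\ge1-2\Lambda/k .$$

Indeed, (2) gives $\overline Q(H)\ge1-2/k$, and such a likelihood multiplies the probabilities of $H$ and $H^c$ by at most $\Lambda$.

Concavity is equivalent to the existence, for each chain of events, of one core element attaining $\overline P$ on the whole chain (Shapley, 1971; Ichiishi, 1981). The formula needs only an approximate form of this property.

**Lemma 2** (Approximate attainment on chains). *Let $\delta\ge0$. Suppose that for every chain of events there is $P\in\mathcal P^{\rm co}$ such that*
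$$\overline P(C)\le(1+\delta)P(C)\quad\text{and}\quad P(C^c)\le(1+\delta)\underline P(C^c)$$
*for all $C$ in the chain. Then $\operatorname{err}(\overline P)\le\delta/2$.*

The next result limits how far Theorem 1 can be improved.

**Theorem 3** (Limits of the construction). *Every upper probability on $n$ points satisfies*
$$\operatorname{dist}(\overline P)\le\min\{1/2,\ 5n^2\operatorname{err}(\overline P)\}.$$
*If $\mathcal P$ consists of mixtures $\eta U_\Theta+(1-\eta)U_I$, with a fixed $\eta\le1/2$ and sets $I$ of a common size, then either $\overline P$ is concave or $\operatorname{err}(\overline P)\ge1/(20n)$.*

Thus the constant $1/2$ is optimal among all priors, and the order $1/n$ is optimal among priors of the form used in Theorem 1.

A dimension-free converse does hold for the posterior in large samples. Let $\Theta$ now be a general measurable space with a reference prior $\pi$. Let $L_t$ be the precise likelihood of the first $t$ observations, assumed positive and bounded. Write $\pi_t$ for the posterior of $\pi$, and $\overline P_t,\overline B_t$ for the two sides of (1) with likelihood $L_t$. Almost sure statements refer to the joint law of $\theta\sim\pi$ and the data.

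**Assumption 1.** The parameter $\theta$ is almost surely a measurable function of the infinite data sequence. Every $P\in\mathcal P^{\rm co}$ has a density with respect to $\pi$. The essential infimum $\underline p$ and essential supremum $\overline p$ of this family of densities satisfy $\underline p>0$ and $\overline p\in L^1(\pi)$.

The first condition holds for identifiable i.i.d. models on standard Borel spaces (Doob, 1949).

**Theorem 4** (Concavity in the limit). *Under Assumption 1, put $\omega=\overline p(\theta)/\underline p(\theta)$. Almost surely,*
$$\sup_A\left|\overline B_t(A)-\frac{\omega\,\pi_t(A)}{\omega\,\pi_t(A)+\pi_t(A^c)}\right|\longrightarrow0,\tag{3}$$
*and $\limsup_t\operatorname{dist}(\overline P_t)\le\operatorname{err}(\overline P)$. If $\pi$ is atomless, then almost surely*
$$\liminf_t\ \sup_A\big[\overline P_t(A)-\underline P_t(A)\big]\ge\frac{\omega-1}{\omega+1}-2\operatorname{err}(\overline P).$$

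Unless the prior is precise, $\omega>1$ with positive probability. In the atomless case, exactness of the formula therefore comes with imprecision that no amount of data removes. The limit in (3) is the upper probability of a density ratio class (DeRobertis and Hartigan, 1981). Large-sample behavior of particular classes was studied in that paper and by Pericchi and Walley (1991).

## 3 Conclusion

Concavity characterizes exact equality in Bayes' theorem for upper probabilities. Once an error of order $1/n$ is allowed, the theorem extends to priors almost as far from concavity as any upper probability can be.

Two quantitative questions remain open. Our constant $C_k$ is very large, and we have not tried to optimize it. For unrestricted priors, we place the smallest error compatible with a fixed positive distance between the orders $n^{-2}$ and $n^{-1}$, but we do not determine its exponent.

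## 4 Proofs

### Proof of Theorem 1

We bound the mass of many small and large sets, where each small set lies inside many large sets apart from a bounded number of elements. Any one greedy computation meets only boundedly many of these exceptions. Exact concavity allows a linear number of them to be added up.

**Step 1: constants.** Put
$$T=2k^2,\qquad h=6T+\frac1{2T+1},\qquad\tau=k^2h,\qquad f(x)=\sqrt{x/\tau}.$$
Let $V$ be the finite set of multiples of $1/(2T+1)$ in $[0,2\tau]$. Since $f$ is strictly increasing and strictly concave, there is $\gamma\in(0,1]$ such that, for arguments in $V$,
$$f(x')\ge f(x)+\gamma\quad\text{if }x'>x,\tag{4}$$
$$f(x)+f(x')\ge f(x_0)+f(x_1)+\gamma\quad\text{if }x+x'=x_0+x_1\text{ and }x_1>\max\{x,x'\}.\tag{5}$$
Set $c=\lceil120(k+1)\tau^2/\gamma\rceil$ and $\Gamma=c^4$. All these constants depend only on $k$.

For an even integer $m$, put
$$d=(k+1)m,\qquad N=\Gamma d,\qquad R=\Gamma m,\qquad \xi=60N/c .$$
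Our choice of $c$ gives
$$\tau^2\xi\le\gamma R/2.\tag{6}$$
Given $n$, choose the largest even $m$ with $2(2^cN+R)\le n$. For large $n$, the ratio $R/n$ is bounded below by a positive constant depending only on $k$.

**Step 2: a hash family.** Call the $N$ elements of $[d]\times[\Gamma]$ *blocks*, and say that $i\in[d]$ *owns* the $\Gamma$ blocks with first coordinate $i$. For each block $j$ and each $i\in[d]$, define $g_{ij}\in\mathbb F_2^c$ to be zero if $i$ owns $j$, and otherwise an independent, uniformly random standard basis vector. For $W\subseteq[d]$, let
$$\varphi_j(W)=\sum_{i\in W}g_{ij}.$$
Then $\varphi_j(Z)+\varphi_j(Z')=\varphi_j(Z\triangle Z')$. Write $|x|$ for Hamming weight, and say that $j$ *distorts* $W$ if $\min\{|\varphi_j(W)|,3\}\ne\min\{|W|,3\}$.

For large $m$, the vectors can be chosen so that the following hold.

- **(P1)** Every $W$ is distorted by at most $16N/c$ blocks.
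- **(P2)** If $W,W'$ are nonempty sets of even size with $|W\cup W'|\ge3$, then $\varphi_j(W)=\varphi_j(W')=0$ for at most $28N/c^2$ blocks.

To see this, view $\varphi_j(W)$ as the endpoint of a random walk on the cube. A step from weight $w$ lowers the weight with probability $w/c$. If $|W|\ge4$, the walk has at least three steps. To end at weight at most $2$, one of its last three steps must go down from weight at most $5$, which has probability at most $15/c$. To end at zero, two of them must go down from weight at most $3$, which has probability at most $27/c^2$.

In the remaining cases, set aside the at most $4\Gamma\le N/c^2$ blocks owned by members of the sets concerned. Any other block distorts a set of size at most $3$ with probability at most $3/c$. It sends two distinct sets of size $2$ both to zero with probability $1/c^2$.

The expected counts are thus at most $15N/c$ and $27N/c^2$. Blocks are independent, so by Hoeffding's inequality a count exceeds its mean by $N/c^2$ with probability at most $e^{-2N/c^4}=e^{-2d}$. There are at most $2^d+4^d$ counts, so a suitable choice exists. Fix one.

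**Step 3: cells.** Let $\Theta$ consist of the $2^cN$ pairs $(j,x)$, with $j$ a block and $x\in\mathbb F_2^c$, and of $n-2^cN\ge n/2+R$ further elements, called *free*. For $Z\subseteq[d]$, put
$$K_Z=\{(j,x):x=\varphi_j(Z)\},\qquad H_Z=\{(j,x):|x+\varphi_j(Z)|=1\}.$$
The *large cells* are the $H_Z$ with $|Z|$ even. There are two kinds of *small cells*.

- For $|Z|$ odd, $K_Z$ is a small cell. It is *attached* to each $H_{Z'}$ with $|Z\triangle Z'|=1$.
- For each unordered pair $Z,Z'$ of sets of even size with $|Z\triangle Z'|=2$, the set
$$E_{Z,Z'}=\{(j,x)\in H_Z:\varphi_j(Z)=\varphi_j(Z')\}$$
is a small cell. It is attached to $H_Z$ and $H_{Z'}$, and contained in both.

Cells are distinguished by their labels. Each large cell has $\lambda=d+\binom d2$ attached small cells, and two large cells have at most three in common. We claim the following.

- **(a)** A small cell has at most $\Gamma$ elements outside any large cell to which it is attached.
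- **(b)** Two distinct large cells share at most $\xi$ elements outside their common small cells.
- **(c)** Two distinct cells, not both large and neither attached to the other, share at most $\xi$ elements.
- **(d)** If $|Z|$ is even, then $K_Z$ meets every cell in at most $\xi$ elements.

For (a), the set $K_{Z\triangle\{i\}}$ lies in $H_Z$ except in the blocks owned by $i$.

For $Z$ of either parity, $K_Z$ has one element per block. It meets $K_{Z'}$ with $Z'\ne Z$, or $H_{Z'}$ with $|Z\triangle Z'|\ne1$, only in blocks distorting $Z\triangle Z'$. It meets $E_{Z',Z''}$ only in blocks distorting $Z'\triangle Z''$. By (P1), this proves (d) and every case of (c) involving a cell $K_Z$.

Next take distinct large cells $H_Z,H_{Z'}$, and let $W=Z\triangle Z'$. In block $j$ they share $c$ elements if $\varphi_j(W)=0$, two elements if $|\varphi_j(W)|=2$, and none otherwise. If $|W|\ge4$, then (P1) and (P2) bound the total by
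$$2\cdot16N/c+c\cdot28N/c^2=\xi.$$
If $W=\{i,i'\}$, the shared elements of the first kind lie in $E_{Z,Z'}$, and those of the second kind lie in $K_{Z\triangle\{i\}}\cup K_{Z\triangle\{i'\}}$. This proves (b).

Finally, $E_{Z,Z'}$ occupies at most $16N/c$ blocks. In each, it meets a third large cell $H_{Z''}$ in at most two elements, unless also $\varphi_j(Z\triangle Z'')=0$. By (P2), the total is again at most $\xi$. Of two distinct cells of type $E$, one lies in a large cell to which the other is not attached. This completes (c).

**Step 4: clusters.** A *cluster* is a set $F$ of cells that has at most $2T$ large cells and contains every small cell attached to one of them. Its *generators* are its large cells, together with its small cells that are attached to none of its large cells. Let $S(F)\subseteq\Theta$ be the union of the generators, and put
$$\rho(F)=\#\{\text{small cells of }F\}-(\lambda-h)\,\#\{\text{large cells of }F\}.$$
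If $F$ has $t$ large cells and $a$ small generators, then
$$\rho(F)\ge a+th-3\binom t2\ge a+th/2 .$$
In particular, $\rho(F)>0$ unless $F$ is empty.

Call $F$ *light* if $\rho(F)<\tau$. A light cluster has fewer than $T$ large cells and fewer than $\tau$ generators. Hence, for light $F,F'$, both $F\cup F'$ and $F\cap F'$ are clusters, and
$$\rho(F\cup F')+\rho(F\cap F')=\rho(F)+\rho(F'),$$
with all four values in $V$. Also, for clusters $F,G$,
$$F\subsetneq G\ \Longrightarrow\ \rho(F)\ne\rho(G).\tag{7}$$
Indeed, the difference is a positive integer if they have the same large cells. Otherwise it is not an integer, by the choice of $h$.

By (a), every cell of a cluster $G$ has at most $\Gamma$ elements outside $S(G)$. Consequently, for light $F,F'$ and any cluster $G\supseteq F$,
$$|S(F)\setminus S(G)|\le\Gamma\tau,\tag{8}$$
$$|(S(F)\cap S(F'))\setminus S(F\cap F')|\le\tau^2(\xi+3\Gamma).\tag{9}$$
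To check (9), take one generator of each cluster. If they coincide or one is attached to the other, then one of them belongs to $F\cap F'$. If they are distinct large cells, their common small cells belong to $F\cap F'$, and (b) applies. In all other cases (c) applies.

**Step 5: admissible sets.** Call $I\subseteq\Theta$ *admissible* if $|I|\le R$ and
$$|I\cap S(F)|\le Rf(\rho(F))\quad\text{for every cluster }F.$$
Subsets of admissible sets are admissible. Let $r(A)$ be the largest size of an admissible subset of $A$, and put $D=2|V|\Gamma\tau/\gamma$. We claim that every inclusion-maximal admissible subset $I$ of $A$ satisfies
$$r(A)\le(1+D/R)\,|I|.\tag{10}$$

We may assume $|I|<R$. Call $F$ *tight* if $|I\cap S(F)|=\lfloor Rf(\rho(F))\rfloor$. Tight clusters are light, and the empty cluster is tight. By maximality, every element of $A\setminus I$ lies in $S(F)$ for some tight $F$.

We show that the tight clusters form a chain. Suppose $F,F'$ are tight and incomparable. If $\rho(F\cup F')<\rho(F)$, then (8) gives
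$$Rf(\rho(F))-1\le|I\cap S(F)|\le Rf(\rho(F\cup F'))+\Gamma\tau .$$
By (4), $\gamma R\le\Gamma\tau+1$, which is false for large $n$. So (7) gives $\rho(F\cup F')>\rho(F)$, and likewise $\rho(F\cup F')>\rho(F')$.

Adding the two tightness conditions and using (8) and (9), we obtain
$$Rf(\rho(F))+Rf(\rho(F'))-2\le Rf(\rho(F\cup F'))+Rf(\rho(F\cap F'))+2\Gamma\tau+\tau^2(\xi+3\Gamma).$$
By (5) and (6), $\gamma R/2\le2+2\Gamma\tau+3\Gamma\tau^2$. This too is false for large $n$.

Hence the tight clusters form a chain, which by (7) has at most $|V|$ members. Let $G$ be the largest. If $G$ is empty, then $A=I$ and (10) holds. Otherwise $|I|\ge\lfloor\gamma R\rfloor\ge\gamma R/2$. By (8), at most $|V|\Gamma\tau$ elements of $A$ lie outside $I\cup S(G)$. Every admissible $J\subseteq A$ has $|J\cap S(G)|\le|I\cap S(G)|$, so
$$|J|\le|I|+|V|\Gamma\tau\le(1+D/R)|I|.$$
This proves (10).

**Step 6: the prior and its error.** Let
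$$\mathcal P=\Big\{\tfrac1kU_\Theta+\big(1-\tfrac1k\big)U_I:\ I\text{ admissible},\ |I|=R\Big\}.$$
Free elements complete any admissible set to one of size $R$, so
$$\overline P(A)=\frac{|A|}{kn}+\Big(1-\frac1k\Big)\frac{r(A)}R .$$

Take a chain of events and append $\Theta$ to it. Going up the chain, enlarge an admissible set until it is maximal in each event in turn. The final set $I$ has size $R$, and $I\cap C$ is maximal in $C$ for every $C$ in the chain. Let $P\in\mathcal P$ correspond to $I$. By (10), $\overline P(C)\le(1+D/R)P(C)$, and therefore
$$P(C^c)-\underline P(C^c)=\overline P(C)-P(C)\le D/R .$$
If $|C|\ge n/2$, then $C$ contains at least $R$ free elements. In that case $|I\cap C|=R$ and the difference is zero. If $|C|<n/2$, then $\underline P(C^c)\ge1/(2k)$.

Lemma 2 thus applies with $\delta=2kD/R$, and gives $\operatorname{err}(\overline P)\le kD/R\le C_k/n$.

**Step 7: the distance from concavity.** For $|Z|=m$, let $M_Z$ be the part of $K_Z$ in the blocks owned by members of $Z$. It has $R$ elements. Since $m$ is even, (d), (6) and (4) give
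$$|M_Z\cap S(F)|\le\tau\xi\le\gamma R\le Rf(\rho(F))$$
for every nonempty light cluster $F$. The other constraints hold trivially. So $M_Z$ is admissible, and $\overline P(M_Z)\ge1-1/k$.

The cluster whose only generator is $H_Z$ has $\rho=h$, and $f(h)=1/k$. Hence $\overline P(H_Z)\le2/k$.

Let $\overline Q$ be a concave upper probability. Concavity and monotonicity give
$$\overline Q(B\cup Y)-\overline Q(B)\le\overline Q(A\cup Y)-\overline Q(A)\quad\text{whenever }A\subseteq B.\tag{11}$$
For $X\subseteq[d]$ with $|X|=m-1$, and $i\notin X$, let $Y_{X,i}$ be the part of $K_X$ in the blocks owned by $i$. Put
$$\Delta_{X,i}=\overline Q(K_X)-\overline Q(K_X\setminus Y_{X,i}).$$
Removing the disjoint sets $Y_{X,i}$ from $K_X$ one at a time, and using (11), gives $\sum_{i\notin X}\Delta_{X,i}\le1$.

A block's hash ignores its owner, so $M_Z=\bigcup_{i\in Z}Y_{Z\setminus\{i\},i}$. Moreover, $K_{Z\setminus\{i\}}\setminus Y_{Z\setminus\{i\},i}\subseteq H_Z$. Adding these pieces to $H_Z$ one at a time, and using (11) again, gives
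$$\overline Q(M_Z)-\overline Q(H_Z)\le\overline Q(H_Z\cup M_Z)-\overline Q(H_Z)\le\sum_{i\in Z}\Delta_{Z\setminus\{i\},i}.$$
The average of the right side over all $Z$ of size $m$ is at most
$$\binom d{m-1}\Big/\binom dm=\frac m{km+1}<\frac1k .$$
So (2) holds with $H=H_Z$ and $M=M_Z$ for some $Z$. It follows that $2\sup_A|\overline P(A)-\overline Q(A)|\ge1-4/k$. ∎

### Proof of Lemma 2

Fix an event $A$ and a band, and write $u=u(A)$ and $\ell=\ell(A)$. The events $A\cap\{\overline L>s\}$ and $A\cup\{\underline L\le s\}$, for $s\ge0$, together form a chain. Take $P$ as in the hypothesis, and let $L=\overline L\mathbb 1_A+\underline L\mathbb 1_{A^c}$, which belongs to the band.

Integrating over $s$ gives $P(L\mathbb 1_A)\ge u/(1+\delta)$ and $P(L\mathbb 1_{A^c})\le(1+\delta)\ell$. Hence
$$\overline P_y(A)\ge\frac{u}{u+(1+\delta)^2\ell}.$$
The function $x\mapsto u/(u+e^x\ell)$ has derivative at least $-1/4$. Therefore $\overline B_y(A)-\overline P_y(A)\le\frac12\log(1+\delta)\le\delta/2$. ∎

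### Proof of Theorem 3

Take $P\in\mathcal P^{\rm co}$. Its $\frac12$-contaminated class has the concave upper probability $\overline Q(A)=(1+P(A))/2$ for $A\ne\emptyset$. Since $\overline P-\frac12\le\overline Q\le\overline P+\frac12$, we have $\operatorname{dist}(\overline P)\le1/2$.

Now let
$$\kappa=\max_{A,B}\big[\overline P(A\cup B)+\overline P(A\cap B)-\overline P(A)-\overline P(B)\big].$$
We claim that $\operatorname{err}(\overline P)\ge\kappa/10$. Suppose $\kappa>0$ is attained at $A,B$, and put $C=A\cap B$ and $E=A\cup B$. Subadditivity gives $\kappa\le\overline P(C)$, and monotonicity gives $\kappa\le\underline P(C^c)$. Thus $\alpha=\overline P(C)>0$ and $\beta=\underline P(C^c)+\underline P(E^c)\in(0,2]$.

For the precise likelihood
$$L=\frac{\mathbb 1_C}\alpha+\frac{\mathbb 1_{C^c}+\mathbb 1_{E^c}}\beta$$
we have $u(C)=\ell(C)=1$, so $\overline B_y(C)=1/2$. Every $P\in\mathcal P^{\rm co}$ satisfies $P(L\mathbb 1_C)\le1$ and
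$$P(C^c)+P(E^c)=2-P(A)-P(B)\ge\beta+\kappa .$$
Hence $P(L\mathbb 1_{C^c})\ge1+\kappa/2$, and $\overline P_y(C)\le2/(4+\kappa)\le1/2-\kappa/10$. This proves the claim.

We next use a quadratic correction, as in Chierichetti et al. (2020). Put $\psi(j)=\sum_{i=1}^j(n-i)$ and
$$\overline Q(A)=\frac{\overline P(A)+\kappa\,\psi(|A|)}{1+\kappa\binom n2}.$$
This function is normalized and monotone. The second differences of $\psi$ equal $-1$, so $\overline Q$ satisfies the concavity inequality for all pairs $A\cup\{i\},A\cup\{j\}$ with distinct $i,j\notin A$. By telescoping, it satisfies it for all pairs. Such a function is the upper envelope of its core (Shapley, 1971). Thus
$$\operatorname{dist}(\overline P)\le\kappa\binom n2\le5n^2\operatorname{err}(\overline P).$$

For the last assertion, let $R\le n$ be the common size of the sets $I$. The additive part of $\overline P$ cancels in $\kappa$, so $\kappa$ is an integer multiple of $(1-\eta)/R\ge1/(2n)$. The claim now gives the result. ∎

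### Proof of Theorem 4

We use the martingale argument of Doob (1949). For $g\in L^1(\pi)$ and rational $q$, Lévy's upward theorem gives $\pi_t(|g-q|)\to|g(\theta)-q|$ almost surely. Letting $q$ approach $g(\theta)$ shows that $\pi_t(|g-g(\theta)|)\to0$. Hence, almost surely and uniformly in $A$,
$$\pi_t(g\mathbb 1_A)=g(\theta)\pi_t(A)+o(1).\tag{12}$$

Choose countably many densities $p_j$ of core elements with $\sup_jp_j=\overline p$ and $\inf_jp_j=\underline p$ almost everywhere. Let $u_t,\ell_t$ be the integrals in (1) for the likelihood $L_t$, divided by $\pi(L_t)$. Integration over level sets gives, for every $j$,
$$\pi_t(p_j\mathbb 1_A)\le u_t(A)\le\pi_t(\overline p\,\mathbb 1_A),\qquad \pi_t(\underline p\,\mathbb 1_{A^c})\le\ell_t(A)\le\pi_t(p_j\mathbb 1_{A^c}).$$
Apply (12) to $\overline p$, $\underline p$ and all the $p_j$. Almost surely and uniformly in $A$,
$$u_t(A)=\overline p(\theta)\pi_t(A)+o(1),\qquad\ell_t(A)=\underline p(\theta)\pi_t(A^c)+o(1).$$
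The main terms sum to at least $\underline p(\theta)>0$, which proves (3).

The comparison function in (3) is the upper probability of the measures proportional to $g\,d\pi_t$ with $1\le g\le\omega$. It is concave, being a concave function of $\pi_t(A)$. Since $|\overline P_t-\overline B_t|\le\operatorname{err}(\overline P)$, the assertion about the distance follows.

If $\pi$ is atomless, so is $\pi_t$, and we may choose $A_t$ with $\pi_t(A_t)=1/2$. Then
$$\overline P_t(A_t)-\underline P_t(A_t)=\overline P_t(A_t)+\overline P_t(A_t^c)-1\ge\frac{\omega-1}{\omega+1}-2\operatorname{err}(\overline P)-o(1).$$
∎
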